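\documentclass[twoside,12pt]{article}

\usepackage{times,amsmath,amssymb,amsthm,cite}

\newcommand{\subj}[1]{\par\noindent{\bf AMS Subject Classifications: }#1.}
\newcommand{\keyw}[1]{\par\noindent{\bf Keywords: }#1.}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\bf A Short Proof of the Delta-nabla Euler--Lagrange Equations
for Composition Functionals on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the two Euler--Lagrange equations of Dryl and Torres
for a function of several delta and nabla integrals on an arbitrary time scale.
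Testing against averages of tent functions gives one identity, from which both
equations are read off. No Dubois--Reymond lemma and no conversion between the
delta and nabla calculus is used. The hypotheses are the original ones, with
their tacit uniformity in time made explicit: the partial derivatives of the
integrands are bounded near the extremizer, as they are when jointly continuous.
An example shows that some such uniformity is necessary.
\end{abstract}

\subj{26E70, 49K05}

\keyw{calculus of variations, Euler--Lagrange equations, composition functionals,
time scales}

% -------------------------------------

\section{Introduction}

This note concerns the local minimizers and maximizers, on an arbitrary time
scale, of the functional
\begin{equation}
\label{functional}
\mathcal{L}(x)=H\left(\mathcal{F}_1(x),\ldots,\mathcal{F}_{k+n}(x)\right),
\end{equation}
where
$$
\mathcal{F}_i(x)=
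\begin{cases}
\displaystyle\int_a^b f_i(t,x^{\sigma}(t),x^{\Delta}(t))\Delta t,
& 1\le i\le k,\\[3mm]
\displaystyle\int_a^b f_i(t,x^{\rho}(t),x^{\nabla}(t))\nabla t,
& k<i\le k+n.
\end{cases}
$$
Dryl and Torres \cite[Theorem~3.2]{DT} obtained two Euler--Lagrange equations
in integral form for \eqref{functional}; see also \cite[Theorem~18]{DT:survey}.
Earlier results can be found in \cite{CLP} for the real line, in
\cite{MT:composition} for delta integrals alone, and in \cite{MT:deltanabla} for
the product of a delta and a nabla integral.

The proof in \cite{DT}, which follows the method of \cite{MT:deltanabla}, is the
simplest we know of. It converts the first variation into a nabla integral,
using theorems from \cite{AG,GGS}, and applies the nabla Dubois--Reymond lemma
\cite{MartinsTorres}. It then converts in the opposite direction and applies the
delta lemma \cite{Bohner}. We replace these four results by one elementary
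construction, and obtain both equations at once. The construction also removes
the need for an approximation step that is left implicit in \cite{DT}: the two
lemmas call for test functions that need not be admissible variations
(Example~\ref{ex:variations}). As in \cite{DT}, we start by differentiating under
the integral sign. To justify this we require the partial derivatives of the
$f_i$ to be bounded near the extremizer, which is automatic if their continuity
is understood jointly or uniformly in $t$ (Remark~\ref{rem:bounded}).

The ingredients are classical. Testing with piecewise linear functions whose
corners have been rounded is an old device, going back to du Bois-Reymond
\cite{dBR}. Our tent function is the Green's function of the second derivative,
for which see \cite{AG} in the time scale setting, and the measure over which we
average it comes from Cantor's construction inside a perfect set
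\cite[Theorem~6.2]{Kechris}.

Section~\ref{sec:prelim} fixes the notation and constructs the variations
(Lemma~\ref{lem:tent}). In Section~\ref{sec:main} we prove the Euler--Lagrange
equations (Theorem~\ref{main}) and deduce the transversality conditions
(Corollary~\ref{cor:nbc}). Section~\ref{sec:examples} contains two examples,
one about the variations and one about the hypotheses.

% -------------------------------------

\section{Preliminaries}
\label{sec:prelim}

Only the part of the time scale between $a$ and $b$ enters the problem, so we
let $\T\subset\R$ be any compact set with $a=\min\T<\max\T=b$. Intervals, jump
operators and topological notions refer to $\T$, unless stated otherwise. In
particular, $t$ is \emph{isolated} if $\{t\}$ is open in $\T$. A point
$t\in\T^{\kappa}$ with $\sigma(t)=t$ is not isolated, and neither is a point
$t\in\T_{\kappa}$ with $\rho(t)=t$.

Besides the definitions and the product rule \cite{BP}, we use the fact that
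time scale integrals are Lebesgue integrals \cite[Chapter~5]{BP:advances}:
there are finite Borel measures $\mu_{\Delta}$ and $\mu_{\nabla}$ on $\T$ such that
$$
\int_r^s u(t)\Delta t=\int_{[r,s)}u\,d\mu_{\Delta},
\qquad
\int_r^s w(t)\nabla t=\int_{(r,s]}w\,d\mu_{\nabla}
$$
for $r\le s$, $u$ rd-continuous and $w$ ld-continuous. Thus Fubini's theorem and
bounded convergence are available.

Let $C^1_{\diamond}$ be the class of functions $h:\T\to\R$ with $h^{\Delta}$
continuous on $\T^{\kappa}$ and $h^{\nabla}$ continuous on $\T_{\kappa}$.

\begin{lemma}
\label{lem:tent}
For every nonempty open set $U\subset\T$ there are a Borel probability measure
$m$ on $\T$ with $m(U)=1$, a number $\lambda$, and a function
$h\in C^1_{\diamond}$ with $h(a)=h(b)=0$, such that
\begin{equation}
\label{slopes}
h^{\Delta}(t)=m((t,b])-\lambda \ \text{ on } \T^{\kappa},
\qquad
h^{\nabla}(t)=m([t,b])-\lambda \ \text{ on } \T_{\kappa}.
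\end{equation}
\end{lemma}

\begin{proof}
We choose $m$ so that it has atoms only at isolated points. If $U$ contains an
isolated point, take the unit mass there. Otherwise, every nondegenerate closed
real interval $J$ with center in $U$ and $J\cap\T\subset U$ contains two disjoint
intervals of the same kind, each at most half as long. Iterating gives a
continuous injection $\{0,1\}^{\mathbb{N}}\to U$, and we take the image of the
fair coin-tossing measure, which has no atoms.

Now put
$$
h(t)=\int_{\T}\min\{t,r\}\,dm(r)-a-\lambda(t-a).
$$
Then $h(a)=0$, and we choose $\lambda$ so that $h(b)=0$. For $s<t$,
$$
m([t,b])\le\frac{h(t)-h(s)}{t-s}+\lambda\le m((s,b]).
$$
So $h$ is continuous. If $s$ and $t$ are consecutive points, the two bounds
coincide. A non-isolated point is not an atom, so there the functions
$t\mapsto m([t,b])$ and $t\mapsto m((t,b])$ are continuous and equal. These two
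observations give \eqref{slopes} and the continuity of both derivatives.
\end{proof}

% -------------------------------------

\section{Main results}
\label{sec:main}

Following \cite{DT}, let $C^1_{k,n}$ consist of the functions $x:\T\to\R$ such
that $x^{\Delta}$ is continuous on $\T^{\kappa}$ if $k>0$, and $x^{\nabla}$ is
continuous on $\T_{\kappa}$ if $n>0$.\footnote{For $k,n>0$, continuity is required
in \cite{DT} only on $\T^{\kappa}\cap\T_{\kappa}$. The class is the same,
because the omitted points are isolated. For $k=0$ or $n=0$, it makes no
difference below whether the unused derivative is kept in the norm.}
This class contains $C^1_{\diamond}$ and carries the norm
$$
\|x\|_{1,\infty}=\|x^{\sigma}\|_{\infty}+\|x^{\Delta}\|_{\infty}
+\|x^{\rho}\|_{\infty}+\|x^{\nabla}\|_{\infty}.
$$
The problem is to minimize or maximize \eqref{functional} in $C^1_{k,n}$, with
both, one or neither of the values $x(a)$ and $x(b)$ prescribed. Functions in
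$C^1_{k,n}$ taking the prescribed values are called admissible.

We write $f_i[x](t)$ for the integrand of $\mathcal{F}_i(x)$, with
$t\in\T^{\kappa}$ if $i\le k$ and $t\in\T_{\kappa}$ if $i>k$, and use the same
notation for the partial derivatives of $f_i$. The assumptions of \cite{DT} are:
\begin{enumerate}
\item $H:\R^{k+n}\to\R$ is continuously differentiable;
\item each $f_i:\T\times\R^2\to\R$ is, for every $t$, continuously
differentiable in its last two arguments $(y,v)$, with partial derivatives
$f_{iy}$ and $f_{iv}$;
\item $f_i[x]$, $f_{iy}[x]$ and $f_{iv}[x]$ are continuous in $t$ for every
$x\in C^1_{k,n}$.
\end{enumerate}

\begin{definition}
An admissible $\hat{x}$ is a \emph{weak local extremizer} if it minimizes or
maximizes $\mathcal{L}$ among the admissible functions in some ball
$\|x-\hat{x}\|_{1,\infty}<\delta$. The partial derivatives are \emph{bounded near}
$\hat{x}$ if all the $f_{iy}[x](t)$ and $f_{iv}[x](t)$ are bounded, uniformly in
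$t$ and in $x$ from some such ball.
\end{definition}

\begin{remark}
\label{rem:bounded}
Boundedness near $\hat{x}$ is automatic if $f_{iy}$ and $f_{iv}$ are jointly
continuous in $(t,y,v)$. By assumption~3, it is also automatic if they are
continuous in $(y,v)$ along $\hat{x}$ uniformly in $t$, as in
\cite[Section~3]{DT:survey}. We use it only to differentiate under the integral
sign, which is done without comment in \cite{DT}. Our proof therefore applies
under any reading of assumption~2 that justifies this step. If assumption~2 is
read with no uniformity in $t$ at all, then the Euler--Lagrange equations can
fail (Example~\ref{ex:bounded}).
\end{remark}

% -------------------------------------

\subsection{Euler--Lagrange equations}

Given $\hat{x}$, let $H_i'$ be the $i$th partial derivative of $H$ at
$(\mathcal{F}_1(\hat{x}),\ldots,\mathcal{F}_{k+n}(\hat{x}))$, and set
$$
P_i(t)=\int_a^t f_{iy}[\hat{x}](\tau)\Delta\tau \quad (i\le k),
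\qquad
P_i(t)=\int_a^t f_{iy}[\hat{x}](\tau)\nabla\tau \quad (i>k),
$$
$$
\xi=\sum_{i=1}^{k}H_i'\cdot\left(f_{iv}[\hat{x}]-P_i\right),
\qquad
\chi=\sum_{i=k+1}^{k+n}H_i'\cdot\left(f_{iv}[\hat{x}]-P_i\right),
\qquad
B=\sum_{i=1}^{k+n}H_i'P_i(b).
$$
By assumption~3, $\xi$ is continuous on $\T^{\kappa}$ and $\chi$ is continuous
on $\T_{\kappa}$.

\begin{theorem}[Euler--Lagrange equations of Dryl and Torres]
\label{main}
Under assumptions 1--3, let $\hat{x}$ be a weak local extremizer near which the
partial derivatives are bounded. Then there is a constant $c$ such that
\begin{align}
\xi(\rho(t))+\chi(t)&=c, \quad t\in\T_{\kappa}, \label{EL:nabla}\\
\xi(t)+\chi(\sigma(t))&=c, \quad t\in\T^{\kappa}. \label{EL:delta}
\end{align}
\end{theorem}

\begin{proof}
Let $h\in C^1_{\diamond}$ vanish at the prescribed end-points. For $i\le k$,
the product rule gives
$$
\left.\frac{d}{d\varepsilon}f_i[\hat{x}+\varepsilon h]\right|_{\varepsilon=0}
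=f_{iy}[\hat{x}]h^{\sigma}+f_{iv}[\hat{x}]h^{\Delta}
=\left(f_{iv}[\hat{x}]-P_i\right)h^{\Delta}+(P_ih)^{\Delta},
$$
and likewise for $i>k$, with $\rho$ and $\nabla$. For small $\varepsilon$ the
difference quotients are uniformly bounded, by the mean value theorem, so we may
differentiate under the integral sign. Since
$\mathcal{L}(\hat{x}+\varepsilon h)$ has a local extremum at $\varepsilon=0$,
the chain rule yields
\begin{equation}
\label{variation}
\int_a^b\xi(t)h^{\Delta}(t)\Delta t+\int_a^b\chi(t)h^{\nabla}(t)\nabla t+Bh(b)=0.
\end{equation}

Consider the continuous function
$$
W(r)=\int_a^r\left(\xi(t)-c\right)\Delta t+\int_a^r\chi(t)\nabla t,
\quad r\in\T,
$$
with $c$ chosen so that $W(b)=0$. Given a nonempty open set $U$, take $m$,
$\lambda$ and $h$ from Lemma~\ref{lem:tent}. As $h(a)=h(b)=0$, we may replace
$\xi$ by $\xi-c$ in \eqref{variation}. Then \eqref{slopes} and Fubini's theorem give
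$$
0=\int_a^b\left(\xi(t)-c\right)m((t,b])\Delta t
+\int_a^b\chi(t)\,m([t,b])\nabla t-\lambda W(b)=\int_U W\,dm.
$$
Hence the open sets $\{W>0\}$ and $\{W<0\}$ are both empty. So $W=0$, that is,
\begin{equation}
\label{means}
\frac{1}{s-r}\int_r^s\xi(t)\Delta t+\frac{1}{s-r}\int_r^s\chi(t)\nabla t=c
\quad\text{for all } r<s \text{ in } \T.
\end{equation}

For consecutive points $r<s$, this reads $\xi(r)+\chi(s)=c$, which is
\eqref{EL:nabla} when $\rho(t)<t$ and \eqref{EL:delta} when $\sigma(t)>t$.
In the remaining cases $t$ is not isolated, and shrinking $[r,s]$ to $t$ in
\eqref{means} gives the required $\xi(t)+\chi(t)=c$.
\end{proof}

% -------------------------------------

\subsection{Natural boundary conditions}

Affine variations now give the conditions of \cite[Theorems~3.4 and 3.5]{DT}.

\begin{corollary}[Transversality conditions]
\label{cor:nbc}
Assume the hypotheses of Theorem~\ref{main}. If $x(a)$ is free, then
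$\xi(a)+\chi(\sigma(a))=0$. If $x(b)$ is free, then $\xi(\rho(b))+\chi(b)+B=0$.
\end{corollary}

\begin{proof}
For $h$ of slope one, \eqref{variation} and \eqref{means} give
$c(b-a)+Bh(b)=0$. If $x(a)$ is free, then $h(t)=t-b$ shows that $c=0$, and we
use \eqref{EL:delta} at $t=a$. If $x(b)$ is free, then $h(t)=t-a$ shows that
$c=-B$, and we use \eqref{EL:nabla} at $t=b$.
\end{proof}

% -------------------------------------

\section{Illustrative examples}
\label{sec:examples}

Neither example is needed for the proofs above. In this section intervals are
real intervals. The first example explains the form of Lemma~\ref{lem:tent}.

\begin{example}
\label{ex:variations}
On $\T=[0,1]\cup\{2\}$, the tent $h(t)=\min\{t,2-t\}$ belongs to $C^1_{rd}$ and
to $C^1_{ld}$, so it is among the test functions of both Dubois--Reymond lemmas
\cite[Lemmas~2.1 and 2.2]{DT}. However, $h^{\Delta}=1$ on $[0,1)$ and
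$h^{\Delta}(1)=-1$, so $h\notin C^1_{k,n}$ when $k>0$. This is why we average
over the position of the corner.

Now let $\T$ be the Cantor set and $h\in C^1_{\diamond}$. The continuous
functions $h^{\Delta}$ and $h^{\nabla}$ agree on the dense set where
$\rho(t)=t=\sigma(t)$, hence everywhere. At the ends $r<s$ of any gap, therefore,
$h^{\Delta}(r)=h^{\nabla}(s)=h^{\Delta}(s)$. Unless $h$ is affine, $h^{\Delta}$
extends to a nonconstant continuous function on $[0,1]$ that is constant on
every gap. So no nonzero variation vanishing at both ends can be exhibited
without producing a function of Cantor's type.
\end{example}

The second example shows that boundedness near $\hat{x}$ cannot simply be
deleted from Theorem~\ref{main}.

\begin{example}
\label{ex:bounded}
Let $\T=\{-1\}\cup[0,1]$, $k=1$, $n=0$, $H(z)=z$ and $x(-1)=x(1)=0$. Take a
smooth function $\psi\ge0$ that equals $1$ on $[4/9,8]$ and vanishes outside
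$[1/4,9]$, and put
$$
f_1(t,y,v)=
\begin{cases}
y, & \text{if } t=-1,\\
y^{-2}\psi(t/y^2), & \text{if } t\ge0 \text{ and } y\neq0,\\
0, & \text{if } t\ge0 \text{ and } y=0.
\end{cases}
$$
For $t\ge0$, this function of $(t,y)$ vanishes when $t=0$ or $t>9y^2$, and is
smooth away from $(0,0)$. Thus assumption~2 holds. So does assumption~3, since
a $C^1$ curve either misses $(0,0)$ or satisfies $t>9x(t)^2$ for small $t>0$.

We have
$$
\mathcal{L}(x)=x(0)+\int_0^1f_1[x](t)\,dt,
$$
with a nonnegative integrand. Let $\|x\|_{1,\infty}<1/3$ and $e=x(0)$. If $e=0$,
then $\mathcal{L}(x)\ge0$. If $e\neq0$, then for $e^2\le t\le2e^2$ we have
$|x(t)-e|\le|e|/2$, so that $t/x(t)^2\in[4/9,8]$ and $f_1[x](t)\ge4/(9e^2)$.
Hence $\mathcal{L}(x)\ge e+4/9>0$. Since $\mathcal{L}(0)=0$, the function
$\hat{x}=0$ is a weak local minimizer. But $\chi=0$, $\xi(-1)=0$ and $\xi=-1$ on
$[0,1]$, so both \eqref{EL:nabla} and \eqref{EL:delta} fail.
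\end{example}

% -------------------------------------

\end{document}
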